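\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\iprod}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\H{{\mathcal H}}
\def\B{{\mathcal B}}
\def\Ot{\widetilde O}
\def\Reg{{\rm Reg}}

\title{Byzantine Fault Tolerant Collaborative Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a server that makes online linear predictions for $n$ agents, any number of which may be Byzantine faulty. The data of the $h$ honest agents are separable with margin $\gamma$ by a common halfspace, and are otherwise arbitrary. A server that knew the honest agents could serve them with $\gamma^{-2}$ mistakes in total, while serving each agent in isolation costs $h\gamma^{-2}$. Whether such savings can be had both robustly and in polynomial time is the linear case of questions raised by Christiano (2016) and Qiao (2018). We give a deterministic polynomial-time algorithm that makes $\Ot(\gamma^{-2}+\min\{h,f\}\gamma^{-4/3})$ mistakes on the honest agents, where $f=n-h$. It needs no knowledge of $\gamma$ or $f$, works with kernels, and tolerates non-separable data. Its main component is a directional filter that resembles the \emph{norm-cap filter} of Gupta and Vaidya. A second algorithm gives the corresponding regret bound for convex losses of linear predictions. Finally, we give evidence that $4/3$ is the right exponent when the faulty agents are numerous: an efficient algorithm with a smaller exponent would solve a testing problem on which we prove that all low-degree polynomials fail.
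\end{abstract}

\section{Introduction}
\label{sec:intro}

The problem studied in this paper is Byzantine fault tolerant collaborative learning of a linear predictor. There is a server and there are $n$ agents. In each round, some agent presents a data point, the server predicts its label, and the agent reports the true label. An unknown set $\H$ of $h$ agents is honest, and a single halfspace separates all their data with margin $\gamma$. The other $f=n-h$ agents may present any points and report any labels, as often as they like. The server may answer different agents differently, and it is charged only for the mistakes it makes on honest agents.

If $\H$ were known, one Perceptron would serve all of $\H$ with at most $\gamma^{-2}$ mistakes~\cite{novikoff}. Without this knowledge, a shared Perceptron can be ruined by one faulty agent. A separate Perceptron for each agent is safe, but its bound is $h\gamma^{-2}$, so nothing is gained from collaboration.

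It is known that robust collaboration is possible with unlimited computation. The open problem is to achieve it efficiently. Christiano~\cite{christiano} solved it for an explicit list of experts, observed that his method becomes intractable for online convex optimization, and left that case open. Qiao~\cite{qiao} gave an exponential-time algorithm in the PAC model, and asked whether an efficient one can save substantially over learning in isolation. We address these questions for linear predictors of bounded norm, the class underlying the Perceptron and kernel methods. For this class we know of no earlier polynomial-time, distribution-free algorithm that improves on the order $h\gamma^{-2}$ once the faulty agents are as numerous as the honest ones.

Our filter resembles an idea of Gupta and Vaidya~\cite{gv}. They cap the norm of every reported gradient, honest or not, and never try to identify the faulty agents. The cap distorts honest gradients too. This does no harm because the honest agents have a common solution, which survives any positive reweighting of their gradients. We use the same freedom to impose a much stronger cap, which limits an agent's gradients \emph{in every direction separately}.

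\section{Summary of Contributions}
\label{sec:contri}

\begin{enumerate}
\item \textbf{Mistake bound (Theorem~\ref{thm:mistake}).} Algorithm-I makes
\[\Ot\left(\gamma^{-2}+\min\{h,f\}\,\gamma^{-4/3}\right)\]
mistakes on the honest agents. Up to logarithmic factors, this matches a server that knows $\H$ whenever $\min\{h,f\}\le\gamma^{-2/3}$. Once $f\ge h$, further faulty agents affect only the logarithmic factors. For non-separable data, the bound grows by a constant times the hinge loss.

\item \textbf{Regret bound (Theorem~\ref{thm:regret}).} For convex Lipschitz losses of bounded predictions, Algorithm-II has regret $\Ot\big(\sqrt{(\Gamma^2+h\Gamma^{4/3})T_\H}\big)$ against linear predictors of norm $\Gamma$. Here $T_\H$ counts only the honest rounds. Learning in isolation gives $O(\sqrt{h\Gamma^2T_\H})$.

\item \textbf{The exponent (Theorems~\ref{thm:lowdeg} and~\ref{thm:reduction}).} An efficient algorithm that lowers the exponent $4/3$ in the term proportional to $h$, in either bound, would solve a testing problem in $\R^d$ on which all polynomials of degree $d^{\Omega(1)}$ fail. Both the reduction and the failure of these polynomials are proved. The hardness of the testing problem for all efficient algorithms is a conjecture.
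\end{enumerate}
The consequence for the PAC model is Theorem~\ref{thm:pac}.

\section{Related Work}

Earlier work falls into four groups:
\begin{enumerate}
\item Byzantine fault tolerant optimization with gradient filters.
\item Manipulation-resistant online learning.
\item Robust collaborative PAC learning.
\item Multitask learning of linear predictors.
\end{enumerate}

\subsection{Byzantine fault tolerant optimization with gradient filters}
The filters of~\cite{gv} compute one model for all agents. Their guarantees need $f/n$ to be below a threshold set by a condition number, and every large set of honest agents must determine the solution. For adversarial online losses, a single model built by standard robust aggregation can have linear regret~\cite{dong}. We return personalized predictions, which lets us drop all conditions on $f/n$ and on redundancy.

\subsection{Manipulation-resistant online learning}
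Our model is that of Christiano~\cite{christiano}, which builds on the work of Awerbuch and Kleinberg~\cite{ak}. With $M$ experts and $T$ rounds he obtains regret $O(\sqrt{T(\log M+n)})$ for every set of agents, with refinements for small and large sets. The running time is linear in $M$, and representing large-margin halfspaces takes exponentially many experts.

If time is not a concern, one can keep a specialist~\cite{fssw} for each set of agents and each guess of the rounds on which a Perceptron serving that set errs. This gives $O(\gamma^{-2}\log T+h\log n)$ mistakes. The factor $\gamma^{-4/3}$ in our bound is therefore not statistically necessary.

\subsection{Robust collaborative PAC learning}
Qiao~\cite{qiao} added faulty agents to the model of Blum et al.~\cite{bhpq}. He showed that, for $n$ comparable to the VC dimension, the number of samples grows by a factor $\Theta(f+\log n)$ over that of one learner. This count includes the samples supplied by faulty agents, whereas we charge only the honest ones. Deng and Qiao~\cite{dq} study agents with several labeling functions. They show that empirical risk minimization is NP-hard there, and give efficient learners for two special cases. Efficient regression from mostly adversarial batches is possible when the honest data have a common, well-behaved distribution~\cite{djks}. We assume no distribution.

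\subsection{Multitask learning of linear predictors}
Multitask Perceptrons~\cite{ccg} and kernel methods with memory~\cite{hpt} bound the loss summed over all tasks. Such a bound does not protect a subset of the tasks from the rest. Closest to our method is the algorithm of Goldman and Warmuth~\cite{gw} for binary relations, which keeps a weight for each pair of rows. In our terms, it treats data points from a fixed orthonormal basis, and pays about $\gamma^{-1}$ per agent. Section~\ref{sec:hard} indicates that general data points are strictly harder.

\subsection{Origins of the tools}
Limiting a source's influence by a wealth that it must earn is the idea of the influence limiter~\cite{rs}. Predicting so that a potential cannot grow is standard~\cite{cl,vts}. The matrix in our filter is that of the second-order Perceptron~\cite{sop}, and our dyadic argument is that of the Rademacher--Menshov inequality. The hard example uses a hidden non-Gaussian direction as in~\cite{dks}, and is analyzed by the method of~\cite{kwb,mw}.

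\section*{Paper Organization}
Sections~\ref{sec:not} and~\ref{sec:pf} fix the notation and the model. Algorithm-I is described in Section~\ref{sec:algo1} and analyzed in Section~\ref{sec:anal1}. Sections~\ref{sec:algo2} and~\ref{sec:anal2} do the same for Algorithm-II. Section~\ref{sec:hard} gives the hard example, and Section~\ref{sec:conclude} concludes. Appendix~\ref{app:pac} treats random samples, and Appendix~\ref{app:proofs} has the proofs.

\section{Notations}
\label{sec:not}
We write $[n]=\{1,\ldots,n\}$. The Euclidean inner product and norm on $\R^d$ are $\iprod{\cdot}{\cdot}$ and $\norm{\cdot}$, and $I_d$ is the identity matrix. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semi-definite. The symbol $\log$ denotes the logarithm to base $2$. The notation $\Ot$ hides factors polylogarithmic in $n$ and in the parameters displayed. For $m=2^\ell$, a \emph{block} of $[m]$ is a subset of the form $\{a2^b+1,\ldots,(a+1)2^b\}$ with integers $a,b\ge0$. There are $2m-1$ blocks, and their sizes add up to $(\ell+1)m$.

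\section{Learning Framework}
\label{sec:pf}
In round $t$, an agent $i_t\in[n]$ presents $x_t\in\R^d$. The server announces a prediction $\hat y_t$, and then receives feedback from that agent. We assume the following.

\begin{itemize}
\item[\textbf{(A1)}] \textbf{Identified agents and bounded data:} The server knows $n$, sees $i_t$, and receives the feedback before the next round. Also, $\norm{x_t}\le1$.
\end{itemize}
The feedback takes one of two forms.
\begin{itemize}
\item[\textbf{(A2)}] \textbf{Labels:} The prediction $\hat y_t$ and the feedback $y_t$ lie in $\{-1,1\}$.
\item[\textbf{(A3)}] \textbf{Convex losses:} The prediction lies in $[-1,1]$. The feedback is a subgradient in $[-1,1]$, at $\hat y_t$, of a convex $1$-Lipschitz loss $\phi_t:[-1,1]\to\R$.
\end{itemize}
These ranges do not restrict the faulty agents, since the server can replace a malformed message by any valid one. The order of the agents, the data points and the feedback may all depend on the past.

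Fix any finite number of rounds and any non-empty set $\H\subseteq[n]$. Let $\B=[n]\setminus\H$, $h=|\H|$ and $f=|\B|$. Round $t$ is \emph{honest} if $i_t\in\H$, and $T_\H$ is the number of honest rounds. Under \textbf{(A2)}, let $M_\H$ be the number of honest rounds with $\hat y_t\ne y_t$, and define the hinge loss
\[L_\H(w)=\sum_{t:\,i_t\in\H}\max\{0,\,1-y_t\iprod{w}{x_t}\}.\]
The honest data have \emph{margin} $\gamma\in(0,1]$ if $L_\H(w^*)=0$ for some $w^*$ with $\norm{w^*}\le1/\gamma$. Under \textbf{(A3)}, for every $w$ such that $|\iprod{w}{x_t}|\le1$ in all honest rounds, define
\[\Reg_\H(w)=\sum_{t:\,i_t\in\H}\big(\phi_t(\hat y_t)-\phi_t(\iprod{w}{x_t})\big).\]
Nothing is required of $w$ in the other rounds. Our algorithms are deterministic and do not depend on $\H$, so their guarantees hold for all sets $\H$ at once.

\section{Algorithm-I: Perceptron With Directional Norm-Cap Filtering}
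\label{sec:algo1}

The server runs independent \emph{pools} numbered $\ell=0,1,2,\ldots$. Every agent starts in pool $0$. After making $2^\ell$ updates in pool $\ell$ it moves to pool $\ell+1$, and its record stays behind in pool $\ell$. We describe one pool, with parameters
\[m=2^\ell,\qquad q=\log(16n^3m),\qquad Z=6n^2m,\qquad \lambda=36q^2.\]
Note that $q\ge\ell+4$.

For the $s$-th update of agent $i$, the pool stores a data point $x_{i,s}$, a filtered point $r_{i,s}$ and a coefficient $g_{i,s}\in[-1,1]$. With sums running over the updates made so far, let
\[v_i=\sum_sg_{i,s}r_{i,s},\qquad v_S=\sum_{i\in S}v_i\quad(S\subseteq[n]),\qquad p_{i,J}=\sum_{s\in J}g_{i,s}r_{i,s}\quad(J\text{ a block of }[m]).\]
The pool also keeps the \emph{bets} listed in step S2. Each bet $b$ has a wealth $W_b$, initially $1$.

Suppose that agent $i$, which has made $k<m$ updates in the pool, presents $x$.

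\begin{enumerate}
\item[S1:] The server filters the data point:
\begin{equation}
r=\lambda\Big(\lambda I_d+\sum_{s\le k}x_{i,s}x_{i,s}^T+xx^T\Big)^{-1}x.\label{eqn:filter}
\end{equation}

\item[S2:] The server sets the following \emph{stakes} $e_b$. All other stakes are zero.
\begin{align*}
&\text{Weight bets }(i,u,\pm),\ u\in[m]: && e_b=\pm\frac{\iprod{x_{i,u}}{r}}{2\sqrt\lambda} &&\text{if }u\le k.\\
&\text{Block bets }(i,J): && e_b=\frac{\iprod{p_{i,J}}{r}}{2\sqrt{|J|}\sqrt{|J|+\norm{p_{i,J}}^2}} &&\text{if }k+1\in J.\\
&\text{Pair bets }(i,j),\ j\in[n]: && e_b=\frac{\iprod{v_j}{r}}{6q^2\sqrt{\lambda m}} &&\text{(including }j=i\text{)}.
\end{align*}
It then computes the \emph{score}
\begin{equation}
\sigma=\frac1Z\sum_bW_be_b+\frac2m\iprod{v_{[n]}}{r}.\label{eqn:score}
\end{equation}

\item[S3:] The server predicts $1$ if $\sigma\ge0$, and $-1$ otherwise. If the reported label $y$ agrees, nothing changes. If not, the server makes an \emph{update with coefficient} $g=y$. That is, it stores $(x_{i,k+1},r_{i,k+1},g_{i,k+1})=(x,r,g)$ and multiplies each $W_b$ by $1+ge_b$.
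\end{enumerate}

\subsection{Computational Complexity}
The inverse in~\eqref{eqn:filter} changes by rank one, so step S1 takes $O(d^2)$ arithmetic operations. Steps S2 and S3 take $O((n+m)d)$. Here $m$ is at most one more than the number of updates the agent has made in all pools. A bet need not be stored until it has had a non-zero stake.

If $X$ has rows $x_{i,1},\ldots,x_{i,k},x$, then $r=x-X^T(\lambda I_{k+1}+XX^T)^{-1}Xx$. Hence all the vectors are explicit combinations of data points, and only their inner products are used. The algorithm therefore runs in polynomial time with any efficiently computable kernel.

\subsection{Intuition}
This subsection is informal, and ignores logarithmic factors. Suppose that many honest agents each make $m$ mistakes in a pool. Three observations lead to the bound.
\begin{enumerate}
\item The weight bets ensure that the filter only reweights an agent's Perceptron steps $yx$, by factors in $[1/2,3/2]$. Every honest step points towards the common solution $w^*$. As in~\cite{gv}, the reweighting is therefore harmless: each honest $v_i$ has a component of order $\gamma m$ along $w^*$. Among many such vectors, the average of $\iprod{v_i}{v_j}$ is at least of order $\gamma^2m^2$.

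\item The server predicts so that no bet can grow rich. The pair bets then keep $\iprod{v_i}{v_j}$ below the size it would have under random labels.

\item Under random labels and without the filter, that size could be $m$, for instance when all data points share a direction. The filter caps the total squared length of an agent's points along every direction, and this brings the size down to $\sqrt m$.
\end{enumerate}
These statements conflict once $\gamma^2m^2\gg\sqrt m$, that is, once $m\gg\gamma^{-4/3}$. Without the cap they would conflict only for $m\gg\gamma^{-2}$, which is the cost of learning in isolation.

\section{Mistake Analysis: Algorithm-I}
\label{sec:anal1}

We first record what the filter does. The claim holds for every agent, honest or faulty.

\begin{claim}
\label{clm:cap}
Let $\lambda\ge1$. For every agent $i$ in a pool, $\norm{r_{i,s}}\le1$ for all $s$, and
\begin{equation}
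\sum_sr_{i,s}r_{i,s}^T\preceq\lambda I_d.\label{eqn:cap}
\end{equation}
Moreover,
\begin{equation}
v_i=\sum_u(g_{i,u}-c_{i,u})\,x_{i,u},\qquad\text{where }c_{i,u}=\frac1\lambda\sum_{s\ge u}g_{i,s}\iprod{x_{i,u}}{r_{i,s}}.\label{eqn:reweight}
\end{equation}
\end{claim}
\begin{proof}See Appendix~\ref{sub:cap}.\end{proof}

The next lemma is used for both algorithms, so we state it more generally than Algorithm-I needs. We allow any $\lambda\ge1$. We also allow each agent one \emph{extra bet}, included in~\eqref{eqn:score}. Its stake is at most $1/(2\sqrt m)$ in absolute value in that agent's rounds, and zero in other rounds. An update is \emph{admissible} if $|g|\le1$ and $g\sigma\le0$. Algorithm-I updates only on mistakes, so its updates are admissible.

\begin{lemma}
\label{lem:pool}
Suppose that all updates in a pool are admissible. Let $N_S$ be the number of updates made there by the agents in $S$, and let $\beta=4q^{3/2}(\lambda m)^{1/4}$. Then at all times:
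\begin{enumerate}
\item[(a)] $\sum ge_b\le q+1/4$ for every bet $b$, where the sum is over the updates;
\item[(b)] $|c_{i,u}|\le3q/\sqrt\lambda$ for all $i$ and $u$;
\item[(c)] $\norm{v_S}\le\sqrt{N_S}+\beta|S|$ for every $S\subseteq[n]$;
\item[(d)] $\norm{v_{[n]}}^2\le N_{[n]}+m$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{sub:pool}.\end{proof}

A Perceptron serving only the agents in $S$ would have norm at most $\sqrt{N_S}$. Part (c) gives this bound for all $2^n$ sets at once, at a price of $\beta$ per member.

To add up over the pools, let $U_\ell$ be the number of honest updates in pool $\ell$. Let $k_\ell$ be the number of honest agents with at least one update there, and let $U=\sum_\ell U_\ell$.

\begin{claim}
\label{clm:sum}
If $U_\ell>0$ then $2^\ell\le U$. Moreover,
\[\sum_\ell\sqrt{U_\ell}\le5\sqrt{U\log(2h)},\qquad\sum_\ell k_\ell2^\ell\le2U,\qquad\sum_\ell k_\ell2^{\ell/2}\le4\sqrt{hU}.\]
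\end{claim}
\begin{proof}See Appendix~\ref{sub:sum}.\end{proof}

\begin{theorem}
\label{thm:mistake}
Assume \textbf{(A1)} and \textbf{(A2)}. There is an absolute constant $C$ such that, for every non-empty $\H\subseteq[n]$, every $\Gamma\ge1$ and every $w$ with $\norm w\le\Gamma$, Algorithm-I satisfies
\[M_\H\le6L_\H(w)+300\,\Gamma^2\log(2h)+C\min\{h,f+1\}\,\Gamma^{4/3}\log^{8/3}(2n\Gamma).\]
\end{theorem}
\begin{proof}See Appendix~\ref{sub:mistake}.\end{proof}

For honest data with margin $\gamma$, take $\Gamma=1/\gamma$. The bound is then $\Ot(\gamma^{-2}+\min\{h,f\}\gamma^{-4/3})$, and depends on neither the dimension nor the number of rounds. The term $\gamma^{-2}$ is needed even for one agent, as orthonormal data points show.

The theorem is also useful when no agent is malicious. Suppose the agents form $k$ unknown groups, each with its own halfspace of margin $\gamma$. Applying the theorem to each group bounds the total number of mistakes by $\Ot(k\gamma^{-2}+n\gamma^{-4/3})$.

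\section{Algorithm-II: Convex Losses With Directional Norm-Cap Filtering}
\label{sec:algo2}

Algorithm-II works under \textbf{(A3)} and is given a norm bound $\Gamma\ge1$. It uses the same pools, except that every round is an update, and the cap in a pool is
\[\lambda=\max\{1,\ m/\Gamma^{4/3}\}.\]
Suppose that agent $i$ presents $x$.

\begin{enumerate}
\item[S1:] The server computes $r$ and the stakes as in Algorithm-I. For a candidate prediction $a$, it gives the extra bet of agent $i$ the stake $-a/(2\sqrt m)$. Since wealths are positive (Appendix~\ref{sub:pool}), the score~\eqref{eqn:score} becomes a strictly decreasing affine function $\sigma(a)$.

\item[S2:] The server predicts the point $\hat y\in[-1,1]$ nearest to the root of $\sigma(\cdot)$.

\item[S3:] Let $g'$ be the negative of the reported subgradient. The server makes an update with $a=\hat y$ and with coefficient
\[g=\begin{cases}g'&\text{if }g'\sigma(\hat y)\le0,\\0&\text{otherwise.}\end{cases}\]
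\end{enumerate}
Every update is admissible by construction. The cost of a round is the same as in Algorithm-I.

\section{Regret Analysis: Algorithm-II}
\label{sec:anal2}

\begin{theorem}
\label{thm:regret}
Assume \textbf{(A1)} and \textbf{(A3)}. Let $\H\subseteq[n]$ have $T_\H\ge1$. Let $\norm w\le\Gamma$, with $|\iprod w{x_t}|\le1$ in all honest rounds. Then Algorithm-II satisfies
\[\Reg_\H(w)\le5\,\Gamma\sqrt{T_\H\log(2h)}+40\,\Gamma^{2/3}\sqrt{hT_\H}\,\log^{3/2}(16n^3T_\H).\]
\end{theorem}
\begin{proof}See Appendix~\ref{sub:regret}.\end{proof}

Up to its logarithm, the first term is the regret of gradient descent run on the honest rounds alone. The theorem covers the absolute, hinge and logistic losses on $[-1,1]$. With $\phi_t(a)=(a-y_t)^2/4$ and $|y_t|\le1$, it also covers linear and kernel regression with arbitrary noise.

\section{A Hard Example}
\label{sec:hard}

We now describe a testing problem in which the honest agents appear unable to find one another. Let $d\ge16$ and $\alpha\in(0,1)$. Each of $n$ agents holds $m$ vectors in $\R^d$; in this section $m$ is any positive integer. The task is to distinguish two distributions.
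\begin{itemize}
\item Under $\Q$, all the vectors are independent standard Gaussians.
\item Under $\P$, a unit vector $\theta$ is drawn uniformly, and each agent is independently honest with probability $\alpha$. Given these choices, the vectors are independent. Those of the faulty agents are standard Gaussians. A vector $\xi$ of an honest agent is standard Gaussian on $\theta^\perp$, and independently $\iprod\theta\xi$ is uniform on $[d^{-1/4},2d^{-1/4}]$.
\end{itemize}
After scaling to the unit ball, the honest vectors have margin $\gamma=\Theta(d^{-3/4})$. Thus $d=\Theta(\gamma^{-4/3})$.

\begin{theorem}
\label{thm:lowdeg}
Let $D\ge1$ and $mD\le d/64$. Every polynomial $P$ of degree at most $D$ in the $nmd$ coordinates satisfies
\[\big(\E_\P P-\E_\Q P\big)^2\le\big(e^{\alpha^2n}-1\big)\,{\rm Var}_\Q(P).\]
\end{theorem}
\begin{proof}See Appendix~\ref{sub:lowdeg}.\end{proof}

Fix constants $c\ge1$ and $\varepsilon\in(0,1/2)$, and let $d\to\infty$ with
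\begin{equation}
m=\lceil d^{1-\varepsilon}\rceil,\qquad h_0=\lceil d^c\rceil,\qquad n=h_0^3,\qquad\alpha=h_0^{-2}.\label{eqn:params}
\end{equation}
Then $\alpha^2n\to0$. By Theorem~\ref{thm:lowdeg}, the means under $\P$ and $\Q$ of any polynomial of degree at most $d^\varepsilon/128$ differ by a vanishing fraction of its standard deviation under $\Q$.

\begin{theorem}
\label{thm:reduction}
Suppose that a polynomial-time algorithm, which may be given $\Gamma$, has one of the following guarantees. For every data sequence, every $\H$ and every $w$ with $\norm w\le\Gamma$, with probability at least $2/3$,
\begin{enumerate}
\item[(a)] $M_\H\le\Ot(\Gamma^c+h\Gamma^{4/3-2\varepsilon})$ whenever $L_\H(w)=0$; or
\item[(b)] $\Reg_\H(w)\le\Ot\big(\sqrt{(\Gamma^c+h\Gamma^{4/3-2\varepsilon})T_\H}\big)$ whenever $\Reg_\H(w)$ is defined.
\end{enumerate}
Here $\Ot$ may also hide logarithms of $d$ and of the number of rounds. Then, for the parameters~\eqref{eqn:params}, some polynomial-time test accepts with probability at least $2/3-o(1)$ under $\P$, and with probability $o(1)$ under $\Q$.
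\end{theorem}
\begin{proof}See Appendix~\ref{sub:reduction}.\end{proof}

So, unless this testing problem is easy, the exponent $4/3$ cannot be lowered, even if the shared term $\Gamma^2$ is replaced by an arbitrary polynomial. The failure of low-degree polynomials is the customary evidence of hardness for such problems~\cite{kwb}. It is not a proof of hardness, and exceptions are known~\cite{hw}.

\section{Conclusion}
\label{sec:conclude}

Honest agents can share the cost of learning a linear predictor in polynomial time, with no distributional assumption and among any number of Byzantine faulty agents. Up to logarithmic factors, they pay $\gamma^{-2}$ once and at most $\gamma^{-4/3}$ each. The saving comes from capping each agent's gradients in every direction, which their common solution makes harmless.

\medskip
\noindent\textbf{What remains open:} The hard example has far more faulty agents than honest ones, so we do not claim that $4/3$ is the best exponent when $f=O(h)$. It would also be desirable to base the lower bound on a standard assumption such as planted clique. Finally, our algorithms see the data point before predicting. They cover convex losses of linear predictions, and not general online convex optimization.

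\appendix

\section{Appendix: Random Samples}
\label{app:pac}

In the model of~\cite{qiao}, the server requests labeled samples from the agents and outputs a classifier for each agent.
\begin{itemize}
\item[\textbf{(A4)}] \textbf{Random samples:} Each honest agent $i$ returns fresh independent samples from its own distribution. There is a $w^*$ with $\norm{w^*}\le1/\gamma$ such that $\norm x\le1$ and $y\iprod{w^*}x\ge1$ almost surely under all these distributions. The server knows $\gamma$.
\end{itemize}

\begin{theorem}
\label{thm:pac}
Assume \textbf{(A4)}, and let $\epsilon,\delta\in(0,1/2)$. There is a polynomial-time algorithm that, with probability at least $1-\delta$, gives every honest agent a classifier with error at most $\epsilon$ on its own distribution. The total number of samples it requests from honest agents is
\[\Ot\left(\frac{\gamma^{-2}+\min\{h,f\}\gamma^{-4/3}+h}{\epsilon}\,\log\frac1\delta\right).\]
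\end{theorem}
\begin{proof}See Appendix~\ref{sub:pac}.\end{proof}

\section{Appendix: Proofs}
\label{app:proofs}

\subsection{Proof of Claim~\ref{clm:cap}}
\label{sub:cap}
Drop the index $i$. Let $A_s=\lambda I_d+\sum_{u\le s}x_ux_u^T$, so that $r_s=\lambda A_s^{-1}x_s$. Since $A_s\succeq\lambda I_d$, we have $\norm{r_s}\le1$.

As $A_{s-1}=A_s-x_sx_s^T$ is positive definite, $0\le x_s^TA_s^{-1}x_s<1$. The Sherman--Morrison formula gives
\[A_{s-1}^{-1}-A_s^{-1}=\frac{A_s^{-1}x_sx_s^TA_s^{-1}}{1-x_s^TA_s^{-1}x_s}\succeq\frac{r_sr_s^T}{\lambda^2}.\]
The left sides telescope to at most $A_0^{-1}=I_d/\lambda$. This proves~\eqref{eqn:cap}.

Finally, the identity $A_sr_s=\lambda x_s$ reads
\[r_s=x_s-\frac1\lambda\sum_{u\le s}\iprod{x_u}{r_s}x_u.\]
Multiplying by $g_s$ and summing over $s$ gives~\eqref{eqn:reweight}.

\subsection{Proof of Lemma~\ref{lem:pool}}
\label{sub:pool}
There are at most $2nm+2nm+n^2+n\le Z$ bets. Define
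\[\Phi=\frac1Z\sum_bW_b+\frac{\norm{v_{[n]}}^2-N_{[n]}}{m}.\]
Initially $\Phi\le1$. An update changes $\Phi$ by $g\sigma+(g^2\norm r^2-1)/m$, which is at most $0$. Hence $\Phi\le1$ at all times.

\medskip\noindent\textbf{The stakes are small.}
We show by induction on the number of updates that all stakes lie in $[-1/2,1/2]$. Suppose this holds for the updates made so far. Then all wealths are positive, so $\Phi\le1$ gives (d). Since $N_{[n]}\le nm$, it also gives $W_b\le Z(n+1)\le12n^3m$, and so $\ln W_b\le q$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, together with $|g|\le1$, we obtain
\begin{equation}
\sum ge_b\le q+\sum e_b^2\qquad\text{for every bet }b.\label{eqn:bet}
\end{equation}

Consider a block bet $b=(i,J)$. Its stake is non-zero in at most $|J|$ updates, and is at most $1/(2\sqrt{|J|})$ in absolute value. Thus $\sum e_b^2\le1/4$. Let $\psi(p)=\sqrt{|J|+\norm p^2}$. By concavity of the square root, an update that changes $p=p_{i,J}$ to $p+gr$ satisfies
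\[\psi(p+gr)\le\psi(p)+\frac{2g\iprod pr+1}{2\psi(p)}\le\psi(p)+2\sqrt{|J|}\,ge_b+\frac1{2\sqrt{|J|}}.\]
We sum this over the updates of agent $i$ with index in $J$, and apply~\eqref{eqn:bet}. The result is
\begin{equation}
\norm{p_{i,J}}\le\sqrt{|J|}\Big(1+2q+\frac12+\frac12\Big)\le3q\sqrt{|J|}.\label{eqn:block}
\end{equation}

Taking $J=[m]$ gives $\norm{v_j}\le3q\sqrt m$ for all $j$. So the pair stakes of the next update lie in $[-1/2,1/2]$. The other stakes do so by their definitions, because $\norm r\le1$ and $\lambda\ge1$. This completes the induction, and (d),~\eqref{eqn:bet} and~\eqref{eqn:block} hold at all times.

\medskip\noindent\textbf{Part (a).}
By~\eqref{eqn:bet}, it suffices to show that $\sum e_b^2\le1/4$ for every bet. We have seen this for block bets. It is immediate for extra bets, since an agent makes at most $m$ updates. For weight bets it follows from~\eqref{eqn:cap} and $\norm{x_{i,u}}\le1$.

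Consider a pair bet $(i,j)$, and let $v_j^{(s)}$ be the value of $v_j$ just before the $s$-th update of agent $i$. The updates that $j$ had made by then form an initial segment of $[m]$. This segment is a disjoint union of at most $\ell+1\le q$ blocks. Each of these blocks was already complete, so its vector $p_{j,J}$ has not changed since. By the Cauchy--Schwarz inequality,
\[\iprod{v_j^{(s)}}{r_{i,s}}^2\le q\sum_J\iprod{p_{j,J}}{r_{i,s}}^2,\]
where the sum is over all blocks and uses the present values of $p_{j,J}$. Summing over $s$, and then applying~\eqref{eqn:cap} and~\eqref{eqn:block}, we get
\[\sum_s\iprod{v_j^{(s)}}{r_{i,s}}^2\le q\lambda\sum_J\norm{p_{j,J}}^2\le9q^3\lambda\sum_J|J|\le9q^4\lambda m.\]
Dividing by $36q^4\lambda m$ gives $\sum e_b^2\le1/4$.

\medskip\noindent\textbf{Part (b).}
Part (a) for the two bets $(i,u,\pm)$ gives
\[\Big|\sum_{s>u}g_{i,s}\iprod{x_{i,u}}{r_{i,s}}\Big|\le\Big(2q+\frac12\Big)\sqrt\lambda.\]
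The term $s=u$ in~\eqref{eqn:reweight} is at most $1\le\sqrt\lambda$ in absolute value. Hence $|c_{i,u}|\le(2q+3/2)/\sqrt\lambda\le3q/\sqrt\lambda$.

\medskip\noindent\textbf{Part (c).}
Part (a) for the bet $(i,j)$, together with $q\ge4$, gives
\[\sum_sg_{i,s}\iprod{v_j^{(s)}}{r_{i,s}}\le6q^2\Big(q+\frac14\Big)\sqrt{\lambda m}\le7q^3\sqrt{\lambda m}.\]
The vector $v_S$ changes only in updates of agents in $S$. Adding up the increments of $\norm{v_S}^2$, we get
\[\norm{v_S}^2=\sum_{i\in S}\sum_s\Big(g_{i,s}^2\norm{r_{i,s}}^2+2\sum_{j\in S}g_{i,s}\iprod{v_j^{(s)}}{r_{i,s}}\Big)\le N_S+14q^3\sqrt{\lambda m}\,|S|^2.\]
The last term is at most $\beta^2|S|^2$, and (c) follows.

\subsection{Proof of Claim~\ref{clm:sum}}
\label{sub:sum}
Let $u_i$ be the number of updates of agent $i$ in all pools. If $i$ has an update in pool $\ell$, it made $2^\ell-1$ updates in the earlier pools, so $2^\ell\le u_i$. This gives the first statement. Summing geometric series for each agent,
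\[\sum_\ell k_\ell2^\ell\le\sum_{i\in\H}2u_i=2U,\qquad\sum_\ell k_\ell2^{\ell/2}\le\sum_{i\in\H}\frac{\sqrt{u_i}}{1-2^{-1/2}}\le4\sqrt{hU}.\]

Next, $U_\ell\le h2^\ell$. So the pools with $h2^\ell\le U$ contribute at most $\sqrt U/(1-2^{-1/2})\le4\sqrt U$ to $\sum_\ell\sqrt{U_\ell}$. Every other pool with $U_\ell>0$ has $U/h<2^\ell\le U$, and there are at most $\log(2h)$ such pools. By the Cauchy--Schwarz inequality, they contribute at most $\sqrt{U\log(2h)}$.

\subsection{Proof of Theorem~\ref{thm:mistake}}
\label{sub:mistake}
Updates are exactly the mistakes, so $U=M_\H$. Fix a pool $\ell$, and let $L_\ell$ be the hinge loss of $w$ on its honest updates. Then $\sum_\ell L_\ell\le L_\H(w)$.

Since $\lambda=36q^2$, Lemma~\ref{lem:pool}(b) gives $|c_{i,u}|\le1/2$. The coefficients $g_{i,u}$ are the labels. By~\eqref{eqn:reweight}, $v_\H$ is therefore a sum of the vectors $yx$ over the honest updates, with weights in $[1/2,3/2]$. Each $y\iprod wx$ is at least $1$ minus its hinge loss. Hence $\iprod w{v_\H}\ge U_\ell/2-3L_\ell/2$, and
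\begin{equation}
U_\ell\le3L_\ell+2\Gamma\norm{v_\H}.\label{eqn:level}
\end{equation}

Let $\beta_\ell=10\cdot2^{\ell/4}\log^2(16n^32^\ell)$. As $4\sqrt6\le10$, this is at least the value of $\beta$ in pool $\ell$. We have two bounds on $\norm{v_\H}$. Applying Lemma~\ref{lem:pool}(c) to the honest agents with an update in the pool gives
\begin{equation}
\norm{v_\H}\le\sqrt{U_\ell}+\beta_\ell k_\ell.\label{eqn:direct}
\end{equation}
Alternatively, $v_\H=v_{[n]}-v_\B$ and $N_\B\le f2^\ell$. Part (d), and part (c) with $S=\B$, give
\begin{equation}
\norm{v_\H}\le\sqrt{U_\ell}+2\sqrt{(f+1)2^\ell}+\beta_\ell f.\label{eqn:complement}
\end{equation}

Let $m_*$ be the least power of two such that $16\Gamma\beta_\ell\le2^\ell$ whenever $2^\ell\ge m_*$. With $m=2^\ell$, this inequality reads $m\ge(160\Gamma)^{4/3}\log^{8/3}(16n^3m)$. Therefore
\begin{equation}
m_*=O\big(\Gamma^{4/3}\log^{8/3}(2n\Gamma)\big).\label{eqn:mstar}
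\end{equation}

We now sum~\eqref{eqn:level} over $\ell$, using~\eqref{eqn:direct} or~\eqref{eqn:complement} in each pool. Both contain the term $\sqrt{U_\ell}$. By Claim~\ref{clm:sum}, these terms contribute at most
\[10\Gamma\sqrt{U\log(2h)}\le\frac U4+100\,\Gamma^2\log(2h).\]
We bound the remaining terms in two cases.

\medskip\noindent Case (i): pools with $2^\ell>m_*$. Use~\eqref{eqn:direct}. By the choice of $m_*$ and Claim~\ref{clm:sum}, these pools contribute
\[\sum2\Gamma\beta_\ell k_\ell\le\frac18\sum k_\ell2^\ell\le\frac U4.\]

\noindent Case (ii): pools with $2^\ell\le m_*$. The ratio $\beta_\ell/2^{\ell/4}$ increases with $\ell$, so $\Gamma\beta_\ell\le(m_*/16)(2^\ell/m_*)^{1/4}$ in these pools. Hence
\[\sum2\Gamma\beta_\ell\le\frac{m_*}{8(1-2^{-1/4})}\le m_*.\]
If we use~\eqref{eqn:direct} in all of these pools, they contribute at most $hm_*$. If we use~\eqref{eqn:complement} in all of them, they contribute at most
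\[14\,\Gamma\sqrt{(f+1)m_*}+fm_*\le49\,\Gamma^2+(2f+1)m_*.\]

Taking the better of the two choices, we arrive at
\[U\le3L_\H(w)+\frac U2+149\,\Gamma^2\log(2h)+\min\{h,2f+1\}\,m_*.\]
Since $U$ is finite, we may subtract $U/2$. The theorem follows from~\eqref{eqn:mstar}.

\subsection{Proof of Theorem~\ref{thm:regret}}
\label{sub:regret}
Every round is an update, so $U=T_\H$. Consider an honest round. By convexity, its regret is at most $g'(\iprod wx-\hat y)$.

Suppose that $g\ne g'$, so that $g'\sigma(\hat y)>0$. If $\sigma(\hat y)>0$, the root of $\sigma(\cdot)$ exceeds $\hat y$, so $\hat y=1$ and $g'>0$. If $\sigma(\hat y)<0$, then likewise $\hat y=-1$ and $g'<0$. As $|\iprod wx|\le1$, in both cases $g'(\iprod wx-\hat y)\le0$, while $g=0$. So the regret of every honest round is at most $g(\iprod wx-\hat y)$.

Fix a pool $\ell$ with $m\ge\Gamma^{4/3}$, so that $\lambda=m/\Gamma^{4/3}$. Let $i$ be an honest agent. Lemma~\ref{lem:pool}(a) for its extra bet shows that, over its rounds in the pool,
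\[-\sum g\hat y\le2\sqrt m\,\Big(q+\frac14\Big)\le3q\sqrt m.\]
By~\eqref{eqn:reweight} and Lemma~\ref{lem:pool}(b),
\[\sum_ug_{i,u}\iprod w{x_{i,u}}=\iprod w{v_i}+\sum_uc_{i,u}\iprod w{x_{i,u}}\le\iprod w{v_i}+\frac{3qm}{\sqrt\lambda}=\iprod w{v_i}+3q\,\Gamma^{2/3}\sqrt m.\]
By Lemma~\ref{lem:pool}(c),
\[\iprod w{v_\H}\le\Gamma\sqrt{U_\ell}+\Gamma\beta k_\ell=\Gamma\sqrt{U_\ell}+4q^{3/2}\,\Gamma^{2/3}k_\ell\sqrt m.\]
Hence the honest regret in the pool is at most
\[\Gamma\sqrt{U_\ell}+10q^{3/2}\,\Gamma^{2/3}k_\ell\sqrt m.\]

This bound also holds if $m<\Gamma^{4/3}$. Indeed, each round has regret at most $2$, and $2k_\ell m\le2\Gamma^{2/3}k_\ell\sqrt m$. By Claim~\ref{clm:sum}, $q\le\log(16n^3T_\H)$ in every pool with an honest round. Summing over the pools with the same claim proves the theorem.

\subsection{Proof of Theorem~\ref{thm:lowdeg}}
\label{sub:lowdeg}
Let $\mathsf H_k$ be the Hermite polynomials, normalized to be orthonormal under the standard Gaussian. For a multi-index $\kappa$, let $\mathsf H_\kappa$ be the corresponding product over coordinates. Expanding $P$ in this basis and applying the Cauchy--Schwarz inequality gives
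\begin{equation}
\big(\E_\P P-\E_\Q P\big)^2\le(\Delta-1)\,{\rm Var}_\Q(P),\qquad\text{where }\Delta=\sum_{|\kappa|\le D}(\E_\P\mathsf H_\kappa)^2.\label{eqn:delta}
\end{equation}
It remains to show that $\Delta\le e^{\alpha^2n}$.

Let $\zeta$ be uniform on $[d^{-1/4},2d^{-1/4}]\subseteq[0,1]$, and let $\nu_k=\E\,\mathsf H_k(\zeta)$. Then $\nu_0=1$ and $\nu_1^2\le4/\sqrt d$. The recurrence $\sqrt{k+1}\,\mathsf H_{k+1}(z)=z\mathsf H_k(z)-\sqrt k\,\mathsf H_{k-1}(z)$ gives $|\mathsf H_k|\le2^k$ on $[0,1]$. So $\nu_k^2\le4^k$.

Given $\theta$, a vector $\xi$ of an honest agent satisfies, for all $s\in\R^d$,
\[\E\,e^{\iprod s\xi-\norm s^2/2}=\E\,e^{\iprod s\theta\zeta-\iprod s\theta^2/2}=\sum_k\frac{\nu_k\iprod s\theta^k}{\sqrt{k!}}.\]
The left side equals $\sum_\kappa s^\kappa\,\E[\mathsf H_\kappa(\xi)\mid\theta]/\sqrt{\kappa!}$. Comparing coefficients gives $\E[\mathsf H_\kappa(\xi)\mid\theta]=\nu_k\sqrt{k!/\kappa!}\;\theta^\kappa$ for $|\kappa|=k$. By the multinomial theorem, for unit vectors $\theta$ and $\theta'$,
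\begin{equation}
\sum_{|\kappa|=k}\E[\mathsf H_\kappa(\xi)\mid\theta]\ \E[\mathsf H_\kappa(\xi)\mid\theta']=\nu_k^2\iprod\theta{\theta'}^k.\label{eqn:onevector}
\end{equation}

Given $\theta$, the agents are independent. For one agent, the mean of a non-constant Hermite product of its $m$ vectors is $\alpha$ times its mean for an honest agent, and the latter factors over the $m$ vectors. Define the power series
\[F(z)=\sum_k\nu_k^2z^k,\qquad G(z)=\big(1+\alpha^2(F(z)^m-1)\big)^n=\sum_kG_kz^k.\]
All $G_k$ are non-negative. Write each square in~\eqref{eqn:delta} using two independent directions $\theta,\theta'$, and group the multi-indices by their degree in each vector. Then~\eqref{eqn:onevector} gives
\[\Delta=\sum_{k\le D}G_k\,\E\iprod\theta{\theta'}^k.\]

The odd moments of $\iprod\theta{\theta'}$ vanish. For even $k$ with $2\le k\le D$,
\[\E\iprod\theta{\theta'}^k=\frac{1\cdot3\cdots(k-1)}{d(d+2)\cdots(d+k-2)}\le z_0^k,\qquad\text{where }z_0=\sqrt{D/d}\le\frac18.\]
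Hence $\Delta\le G(z_0)$. Moreover,
\[F(z_0)\le1+\frac{4z_0}{\sqrt d}+\frac{16z_0^2}{1-4z_0}\le1+\frac{36D}{d}.\]
Thus $F(z_0)^m\le e^{36/64}<2$, and $\Delta\le(1+\alpha^2)^n\le e^{\alpha^2n}$.

\subsection{Proof of Theorem~\ref{thm:reduction}}
\label{sub:reduction}
Let $\Gamma=2d^{3/4}$. For each of the $nm$ vectors $\xi$, draw an independent uniform sign $y$, and set
\[x=\frac{y\,\xi}{\max\{\norm\xi,\,2\sqrt d\}}.\]
Present these points to the algorithm in a fixed order, each on behalf of the agent that holds it. In case (a) the label is $y$. In case (b) the loss is $\phi(a)=-ya$. Let $Y_i$ be the sum of $y_t\hat y_t$ over the rounds of agent $i$. The test accepts if $Y_i\ge m/4$ for some $i$. It runs in time polynomial in $d$.

Under $\Q$, each $\xi$ is symmetric. So $y_t$ is a uniform sign independent of $x_t$ and of the past. By Azuma's inequality and a union bound, the test accepts with probability at most $ne^{-m/32}=o(1)$.

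Under $\P$, the number $h$ of honest agents is binomial with mean $h_0$. With probability $1-o(1)$, we have $h\ge h_0/2$. Also, each vector has norm above $2\sqrt d$ with probability $e^{-\Omega(d)}$, so with probability $1-o(1)$ none does. Suppose both events occur. Then $w=\Gamma\theta$ satisfies $y\iprod wx=d^{1/4}\iprod\theta\xi\in[1,2]$ in every honest round. Moreover, $T_\H=hm$, and
\[\Gamma^c+h\Gamma^{4/3-2\varepsilon}=O\big(h\,d^{1-3\varepsilon/2}\big)=O\big(hm\,d^{-\varepsilon/2}\big).\]
All the hidden logarithmic factors are polylogarithmic in $d$. So the guaranteed bound is $o(hm)$ in both cases, and it holds with probability at least $2/3$.

In case (a), $L_\H(w)=0$, and so $\sum_{i\in\H}Y_i=hm-2M_\H=(1-o(1))hm$. In case (b), the predictions of $w/2$ lie in $[-1,1]$ and have loss at most $-1/2$ in every honest round. So $\sum_{i\in\H}Y_i\ge hm/2-o(hm)$. In either case, for large $d$, some honest agent has $Y_i\ge m/4$, and the test accepts.

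\subsection{Proof of Theorem~\ref{thm:pac}}
\label{sub:pac}
We use the standard conversion of a mistake bound into a PAC guarantee~\cite{angluin}. Let $K=\Ot(\gamma^{-2})$ be an integer exceeding the bound of Theorem~\ref{thm:mistake} for $h=1$, $\Gamma=1/\gamma$ and zero hinge loss. Let $\tau=\lceil\epsilon^{-1}\ln(nK/\delta)\rceil$.

Run one copy of Algorithm-I, and serve the agents one after another. Request samples from agent $i$ and feed them to the algorithm, until it either predicts $\tau$ consecutive labels correctly or has made $K$ mistakes on that agent. Then give agent $i$ a copy of the algorithm's current prediction rule for $i$.

Theorem~\ref{thm:mistake}, applied to the set $\{i\}$, shows that an honest agent never reaches $K$ mistakes. The rule changes only on mistakes, so at most $K$ rules are tried for each honest agent. Conditionally on the past, a rule with error above $\epsilon$ survives $\tau$ fresh samples with probability at most $e^{-\epsilon\tau}\le\delta/(nK)$. A union bound gives the accuracy guarantee.

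Each rule consumes at most $\tau$ samples. So the honest agents supply at most $(M_\H+h)\tau$ samples, and Theorem~\ref{thm:mistake} applied to $\H$ gives the stated count. There are at most $nK\tau$ rounds in all, so the running time is polynomial.

\end{document}
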